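# Nonsmooth Saddle-Point Problems over Large Minkowski Averages with $\widetilde O(\sqrt d)$ Linear Minimizations per Block

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider nonsmooth convex-concave saddle-point problems of total dimension $d$ whose feasible sets are Minkowski averages of $N$ convex blocks. Each block is accessed only through its own linear minimization oracle (LMO). The payoff is Lipschitz, and can be queried, on balls containing the blocks. Cutting-plane methods reach accuracy $\epsilon$ with $\widetilde O(Nd)$ block LMO calls, where $\widetilde O$ hides logarithms of $N$, $d$ and $1/\epsilon$. We give a randomized algorithm that uses $\widetilde O(N\sqrt d+d^C)$ calls, and a variant that uses $\widetilde O(N+d^C/\epsilon)$. Here $C$ is a large absolute constant, so the gains apply once $N$ exceeds a fixed polynomial in $d$. The second bound is optimal up to logarithms for $\epsilon\ge d^C/N$. Both bounds also hold for minimizing an average of $N$ Lipschitz convex functions over a ball with first-order oracles. Finally, for large $d$ and $N\ge d$ polynomial in $d$, every randomized algorithm needs $\widetilde\Omega(Nd^{1/3})$ calls at accuracy $1/(Nd^{1/6})$. The exact exponent of $d$, between $1/3$ and $1/2$, is left open.

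## 1 Introduction

Projection-free methods access a feasible set by minimizing linear functions over it. For nonsmooth convex minimization, $O(\epsilon^{-2})$ such calls suffice [2, 3], matching the lower bound of Lan [4]. Giang-Tran and Shafiee [1] proved the corresponding upper and lower bounds for stochastic saddle-point problems. In dimension $d$, cutting-plane methods with accuracy certificates need only $\widetilde O(d)$ calls [5, 6].

These results charge one unit for an LMO call over an entire domain. In many applications, such a call is a pass over a large population. We study

$$
\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y}\ f(x,y),\qquad 
\mathcal X=\frac1{N_{\rm x}}\sum_{i=1}^{N_{\rm x}}\mathcal X_i\subset\mathbb R^n,\qquad 
\mathcal Y=\frac1{N_{\rm y}}\sum_{j=1}^{N_{\rm y}}\mathcal Y_j\subset\mathbb R^m, \tag{1}
$$

and write $d=n+m$ and $N=N_{\rm x}+N_{\rm y}$. A block may be a pricing problem in Dantzig–Wolfe decomposition [7], a training example in structured prediction [8], or an agent competing for shared resources [9].

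Measured in block calls, cutting planes cost $\widetilde O(Nd)$. Applied to identical blocks with $n=m$, the lower bound in [1, Theorem 2] shows that $\Omega(N\min\{d,\epsilon^{-2}\})$ calls are needed by any method that outputs a convex combination of replies for the whole domains. Methods that sample one block at a time [10] remove the factor $N$, but their nonsmooth guarantees reach only accuracy about $N^{-1/2}$ with $\widetilde O(N)$ calls. We ask whether higher accuracy requires calling each block about $d$ times. When there are many blocks, it does not.

### 1.1 Contributions

⋄ **High accuracy.** We solve (1) with $\widetilde O(N\sqrt d+d^C)$ block LMO calls. The dependence on $1/\epsilon$ is polylogarithmic. The blocks are arbitrary compact convex sets, with no assumption of smoothness, symmetry or similarity.

⋄ **Logarithmically many passes.** A variant uses $\widetilde O(N+d^C/\epsilon)$ calls. Thus $\widetilde O(1)$ calls per block, which is optimal up to logarithms, give accuracy $d^C/N$.

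⋄ **Nonsmooth finite sums.** Both bounds hold for minimizing an average of $N$ Lipschitz convex functions over a ball. To our knowledge, the best earlier bound for general components with first-order oracles was $\widetilde O(\min\{\epsilon^{-2},Nd\})$.

⋄ **A lower bound.** In the parameter range of Theorem 2, every randomized algorithm needs $\widetilde\Omega(\min\{Nd^{1/3},d^{1/6}/\epsilon\})$ calls. So the number of passes does change from logarithmic to polynomial in $d$, at an accuracy within $\mathrm{poly}(d)$ factors of $1/N$.

The main idea is to place a barrier on the sum of a small random *pilot* set of blocks. The barrier defines a distribution of LMO directions and a central path that can be followed in $\widetilde O(\sqrt d)$ steps. At each step, logarithmically many directions from this distribution bound the local variation of every other block. Because the pilot is random, only $\widetilde O(\mathrm{poly}(d))$ blocks vary much, and the others can be subsampled.

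### 1.2 Related Works

**LMO-Based Methods.** As in [1, 3], we query the payoff at an auxiliary point and use a multiplier as the LMO direction. Logarithmic dependence on the accuracy for a single LMO is also studied in [11]. Block-coordinate Frank–Wolfe [8] exploits block structure for smooth objectives, with a rate polynomial in $1/\epsilon$.

**Finite Sums.** Dong et al. [12] minimize $\sum_if_i$ with $\widetilde O(\sum_id_i)$ subgradient calls when $f_i$ depends on $d_i$ variables. This is $\widetilde O(Nd)$ when all variables are shared. In sufficiently high dimension, $\Omega(\min\{\epsilon^{-2},\sqrt N/\epsilon\})$ calls are necessary [13]. Our estimator uses the control variate of SVRG [14]. The good concentration of nonnegative linearization errors was exploited by Carmon, Livni and Yehudayoff [15].

**Random Sampling.** Clarkson [16] uses a random sample to isolate the few important constraints of a linear program in $O(d)$ passes. A related idea appears in matrix approximation [17]. Jambulapati et al. [18] sparsify sums of norms by evaluating the terms at samples from a log-concave distribution. Our screening step is close to theirs in spirit. Our blocks need not be symmetric, and we need a local model in place of a global multiplicative one.

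**Interior-Point Methods.** Lee and Sidford [19] solve explicitly given linear programs in $\widetilde O(\sqrt d)$ iterations. We use the universal barrier [20, 21], estimate its derivatives by sampling in the spirit of [22], and keep the remaining nonsmooth terms inside the Newton step as in [23].

**Lower Bounds.** Our construction combines Nemirovski's chain of random directions [24] with the idea of hiding its links among the components [13].

### 1.3 Notation and Outline

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\mathrm{LMO}_{\mathcal U}(\theta)\in\arg\min_{u\in\mathcal U}\langle\theta,u\rangle$. Throughout, $0<\epsilon\le1/2$ and $\ell=\ln(Nd/\epsilon)$. Section 2 gives the algorithms and two key propositions. Section 3 states the guarantees, and Section 4 the lower bound. Proofs are in the appendix.

## 2 Proposed Algorithms

**Assumption 1.** The blocks are nonempty, compact and convex. They satisfy $\mathcal X_i\subseteq\overline{\mathcal X}$ and $\mathcal Y_j\subseteq\overline{\mathcal Y}$, where $\overline{\mathcal X},\overline{\mathcal Y}$ are balls about the origin of known radii $R_{\mathcal X},R_{\mathcal Y}>0$. Each block has an exact LMO with an arbitrary fixed tie-breaking rule.

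**Assumption 2.** The payoff is convex-concave on $\overline{\mathcal X}\times\overline{\mathcal Y}$. At any point of this set, an oracle returns a fresh random pair $(g^{\rm x},g^{\rm y})$ with mean in $\partial_xf\times\partial_y(-f)$. Moreover, $\mathbb E\|g^{\rm x}\|^2\le G_{\rm x}^2$ and $\mathbb E\|g^{\rm y}\|^2\le G_{\rm y}^2$ for known $G_{\rm x},G_{\rm y}>0$.

An *$\epsilon$-solution* is a choice of one point in every block whose averages $(\hat x,\hat y)$ satisfy

$$
\max_{y\in\mathcal Y}f(\hat x,y)-\min_{x\in\mathcal X}f(x,\hat y)\le\epsilon\,(G_{\rm x}R_{\mathcal X}+G_{\rm y}R_{\mathcal Y}). \tag{2}
$$

**Normalization.** Rescale so that $R_{\mathcal X}=R_{\mathcal Y}=G_{\rm x}+G_{\rm y}=1$. It suffices to reach gap $O(\epsilon)$. Replacing $f$ by $(1+\epsilon)f(\cdot/(1+\epsilon))$ changes the gap by $O(\epsilon)$. We may therefore assume that Assumption 2 holds on $\mathcal V=(1+\epsilon)(\overline{\mathcal X}\times\overline{\mathcal Y})$. The mean $F(v)$ of the oracle is monotone on $\mathcal V$, with $\|F(v)\|\le1$.

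List the sets $(\mathcal X_i/N_{\rm x})\times\{0\}$ and $\{0\}\times(\mathcal Y_j/N_{\rm y})$ as $Z_1,\dots,Z_N$. Then $Z:=\sum_iZ_i=\mathcal X\times\mathcal Y$ and $Z+\epsilon\mathbb B\subseteq\mathcal V$. Also $Z_i\subseteq\rho_i\mathbb B$, where $\rho_i$ is $1/N_{\rm x}$ or $1/N_{\rm y}$ and $\sum_i\rho_i=2$. Put

$$
s_i(\theta)=\mathrm{LMO}_{Z_i}(-\theta),\qquad \sigma_i(\theta)=\langle\theta,s_i(\theta)\rangle .
$$

Thus $\sigma_i$ is the support function of $Z_i$, and $s_i(\theta)\in\partial\sigma_i(\theta)$.

**The pilot barrier.** The pilot set $S$ contains each index independently with probability $1/\kappa$, for a parameter $\kappa\ge1$. Let $P=\sum_{i\in S}Z_i+\epsilon\mathbb B$. For $p\in\operatorname{int}P$, define

$$
U_p(\theta)=\max_{p'\in P}\langle\theta,p'-p\rangle,\qquad 
\psi(p)=\ln\int_{\mathbb R^d}e^{-U_p(\theta)}d\theta .
$$

Evaluating $U_p$ takes $|S|$ LMO calls. Up to an additive constant, $\psi$ is the universal barrier of $P$. The log-concave distribution $\pi_p\propto e^{-U_p}$ has mean $\nabla\psi(p)$ and covariance $\nabla^2\psi(p)$. Let $\|h\|_p=(h^\top\nabla^2\psi(p)h)^{1/2}$, with dual norm $\|\cdot\|_p^*$.

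For the other blocks, write $s=\sum_{i\notin S}s_i$ and $\sigma=\sum_{i\notin S}\sigma_i$. Let $A$ be a maximal monotone extension of $F$ with range in $\mathbb B$. For each $t>0$, fix a solution of

$$
\theta_t=\nabla\psi(p_t),\qquad q_t\in\partial\sigma(\theta_t),\qquad v_t=p_t+q_t,\qquad -\theta_t/t\in A(v_t). \tag{3}
$$

This central path exists by Lemma A.2 and is used only in the analysis.

Let $\delta>0$ be a sufficiently small absolute constant. At a point $p$, the algorithm samples from $\pi_p$ to obtain estimates satisfying

$$
\|\mu-\nabla\psi(p)\|_p^*\le\delta^2,\qquad (1-\delta)\nabla^2\psi(p)\preceq H\preceq(1+\delta)\nabla^2\psi(p). \tag{4}
$$

For the current estimates, put $|h|=(h^\top Hh)^{1/2}$ and $|\theta|_*=(\theta^\top H^{-1}\theta)^{1/2}$. Define

$$
E=\{\theta:|\theta-\mu|_*\le\tfrac1{25}\},\qquad \tilde p(\theta)=p+H^{-1}(\theta-\mu),
$$

$$
\Phi(v,\theta)=\big(tF(v)+\theta,\ \ \tilde p(\theta)+s(\theta)-v\big).
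$$

A Newton step finds points $(v^k,\theta^k)\in\mathcal V\times E$ and weights $\xi_k\ge0$, summing to one, such that

$$
\mathcal C(v,\theta):=\sum_k\xi_k\big\langle\Phi(v^k,\theta^k),(v^k-v,\theta^k-\theta)\big\rangle\le\delta^4
\qquad\text{for all }(v,\theta)\in\mathcal V\times E. \tag{5}
$$

**Sampling plans.** We must evaluate $s$ on $E$ without calling every block. A *plan* consists of anchors $a_i\in Z_i$ for $i\notin S$, a set $I$ of non-pilot indices, and weights $w_i\ge0$ of total mass at most one on the remaining, *light*, indices. Its variance is

$$
V=\sup_{\theta\in E}\ \sum_{i\text{ light}}\frac{|s_i(\theta)-a_i|^2}{w_i},\qquad\text{with }0/0=0 .
$$

To estimate $s(\theta)$, compute $\sum_{i\in I}s_i(\theta)+\sum_{i\text{ light}}a_i$. Then add the average of $M$ independent copies of a vector that equals $(s_i(\theta)-a_i)/w_i$ with probability $w_i$, and zero with the leftover probability. This takes at most $|I|+M$ calls. If $V$ is finite, the estimate is unbiased and its mean squared error in $|\cdot|$ is at most $V/M$.

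Write $r_i(\theta)=\sigma_i(\theta)-\langle\theta,a_i\rangle$, a nonnegative convex function. We use two plans.

- **Screening.** Set $a_i=s_i(\mu)$. Draw $K$ samples from $\pi_p$ and discard those with $U_p>8d$. Let $\omega_i$ be the largest value of $r_i$ at a retained sample, or zero if none is retained. Take $I=\{i\notin S:\omega_i>1\}$ and $w_i\propto\omega_i$, normalized to sum to one unless all are zero. This takes at most $(K+1)N$ non-pilot calls.
- **Lazy.** Set $a_i=s_i(\mu)$ in the first round and whenever $t$ has more than doubled since the last reset. Otherwise keep the old anchors. Take $I=\{i\notin S:\rho_i>\epsilon\}$ and $w_i=\rho_i/2$.

**Algorithm 1** (with either plan; parameters $\kappa,K,M$)

1. **Center.** Draw $S$ and set $p=\sum_{i\in S}s_i(0)$. Estimate $(\mu,H)$ at $p$. While $|\mu|_*>\delta/2$, set $p\leftarrow p-\delta^2H^{-1}\mu/|\mu|_*$ and estimate again.
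2. **Follow the path.** For $t=\delta^2(1+\frac{\delta}{4\sqrt d})^j$, $j=0,1,\dots$, up to and including the first $t\ge d/\epsilon$, perform one round:
   - Estimate $(\mu,H)$ at $p$ and form the plan.
   - Obtain (5) by the ellipsoid method, with fresh estimates of $s$ and $F$ at every query.
   - Set $p\leftarrow p^+:=\tilde p(\sum_k\xi_k\theta^k)$.
3. **Recover the non-pilot blocks.** Use the data of the last round. For $i\in I$, set $z_i=\sum_k\xi_ks_i(\theta^k)$. For light $i$, let $z_i$ be the average of $\max\{1,\lceil Mw_i\rceil\}$ replies $s_i(\theta^k)$, with independent indices $k\sim\xi$.
4. **Recover the pilot.** Find $z_i\in Z_i$, $i\in S$, whose sum is within $2\epsilon$ of $\sum_k\xi_kv^k-\sum_{i\notin S}z_i$. Output $(z_i)_{i\le N}$.

Call a round *centered* if (4) holds and $\|p-p_t\|_{p_t}\le\delta$. The first proposition shows that the pilot controls the variation of all the other blocks.

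**Proposition 1.** *There is $\Gamma=O(\kappa d^3\ell)$ such that the following hold with probability at least $0.99$ over $S$.*

*(i) In any centered round, the screening plan has $|I|\le K\Gamma$ and $V\le(25K\Gamma)^2$, with conditional probability at least $1-N(7/8)^K$.*

*(ii) If the current round and the round of the last reset are centered, the lazy plan has $|I|\le2/\epsilon$ and $V=O(d^3\Gamma/\epsilon)$.*

The second proposition analyzes a Newton step. Its part (ii) shows that the pilot can absorb the sampling error of Step 3.

**Proposition 2.** *Suppose a round is centered and (5) holds. Put $\bar v=\sum_k\xi_kv^k$ and $\bar s=\sum_k\xi_ks(\theta^k)$. Then:*

*(i) $\|p^+-p_{t'}\|_{p_{t'}}\le\delta$ for $t'=(1+\frac{\delta}{4\sqrt d})t$.*

*(ii) $\bar v-q\in P$ whenever $|q-\bar s|\le\delta$.*

*(iii) $\sum_k\xi_k\langle F(v^k),v^k-z\rangle\le5d/t$ for every $z\in Z$.*

## 3 Convergence Guarantees

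**Theorem 1.** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, Algorithm 1 with suitable parameters returns an $\epsilon$-solution with probability at least $2/3$. The number of block LMO calls is at most*

*(i) $O(N\sqrt d\,\ell^2)+(d\ell)^C$ with the screening plan;*

*(ii) $O(N\ell)+(d\ell)^C/\epsilon$ with the lazy plan.*

*In both cases, the number of payoff oracle calls is at most $(d\ell)^C\epsilon^{-2}$. It is at most $(d\ell)^C$ if that oracle is deterministic.*

For $N\ge(d\ell)^C$, part (i) saves a factor of $\sqrt d$ over cutting planes, up to logarithms. Every block must be called at least once, because the blocks may be unknown singletons. Hence part (ii) is optimal within a factor $O(\ell)$ when $\epsilon\ge(d\ell)^C/N$.

These are oracle complexity results. The constant $C$ is large, and we have not optimized it. Unlike the methods of [1], Algorithm 1 is neither single-loop nor anytime.

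**Corollary 1.** *Let $f_1,\dots,f_N$ be convex functions on the unit ball of $\mathbb R^d$. Suppose each has an oracle returning its value and a subgradient of norm at most one. For an absolute constant $C$, an $\epsilon$-minimizer of $\frac1N\sum_if_i$ can be found with probability at least $2/3$ using*

$$
\widetilde O\big(\min\{N\sqrt d+d^C,\ N+d^C/\epsilon\}\big)
$$

*component oracle calls.*

## 4 Lower Bounds

The next theorem places no restriction on the form of the algorithm.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n,N_{\rm x}\ge2$ and*

$$
k=\big\lfloor c\,(n/\ln(nN_{\rm x}))^{1/3}\big\rfloor .
$$

*Suppose $k\ge1$, $N_{\rm x}\ge200k$ and $\epsilon\le ck^{-3/2}$. Consider a randomized algorithm that, on every instance of these sizes, returns a point of $\mathcal X\times\mathcal Y$ satisfying (2) with probability at least $2/3$. In the worst case, it makes at least*

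$$
c\,\min\{N_{\rm x}k,\ \sqrt k/\epsilon\}
$$

*primal block LMO calls. This holds even if $f$ is known and $\mathcal Y=\{0\}$.*

In this range, for $N\ge d^C$, the upper and lower bounds both have the form $N+\min\{Nd^a,d^b/\epsilon\}$ up to logarithms. The upper bound has $(a,b)=(1/2,C)$, and the lower bound has $(a,b)=(1/3,1/6)$. We do not determine the optimal exponents.

## A Proofs

### A.1 Preliminaries

We use five known results.

**(F1) The barrier.** The function $\psi$ is a $d$-self-concordant barrier for $P$ [21]. Let $p,p'\in\operatorname{int}P$ and $\varrho=\|p'-p\|_p$. By [25, §§4.1–4.2],

$$
\|\nabla\psi(p)\|_p^*\le\sqrt d,\qquad 
\langle\nabla\psi(p),p'-p\rangle\le d,\qquad 
\langle\nabla\psi(p')-\nabla\psi(p),p'-p\rangle\ge\frac{\varrho^2}{1+\varrho}.
$$

The unit $\|\cdot\|_p$-ball about $p$ lies in $P$. If $\varrho<1$, the local norms at $p$ and $p'$ differ by a factor of at most $1/(1-\varrho)$, and

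$$
\|\nabla\psi(p')-\nabla\psi(p)-\nabla^2\psi(p)(p'-p)\|_p^*\le\varrho^2/(1-\varrho).
$$

If $\varrho\le1/2$, then $\psi(p')\le\psi(p)+\langle\nabla\psi(p),p'-p\rangle+\varrho^2$.

**(F2) Log-concave marginals** [26, §5]. A real log-concave variable with mean zero and variance one has density at most one and fourth moment $O(1)$. It is nonnegative with probability at least $1/e$.

**(F3) Sampling** [26, 27]. Let $Q$ be a convex body with $r\mathbb B\subseteq Q\subseteq R\mathbb B$. A point within total variation distance $\eta$ of uniform on $Q$ can be drawn with $\mathrm{poly}(d,\log(R/r),1/\eta)$ membership tests.

**(F4) Certificates** [5]. Let $W\subset\mathbb R^d$ be a known convex body that contains a ball of radius $r$ and lies in a ball of radius $R$. The ellipsoid method queries points $u^k\in W$ and receives arbitrary vectors $g^k$ of norm at most $G$. After $O(d^2\log(2+GR^2/(r\eta)))$ steps, it produces convex weights with $\sum_k\xi_k\langle g^k,u^k-u\rangle\le\eta$ for all $u\in W$.

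**(F5) Monotone operators** [28, Chapters 21 and 25]. A monotone operator with range in $\mathbb B$ has a maximal monotone extension with range in $\mathbb B$. A maximal monotone operator with bounded domain is surjective. A sum of two maximal monotone operators is maximal monotone if one of them has full domain.

Define $\mathcal E_p=\{\theta:\|\theta-\nabla\psi(p)\|_p^*\le1/10\}$ and $E'=\{\theta:|\theta-\mu|_*\le2/25\}$. Under (4), $E\subset E'\subset\mathcal E_p$.

**Lemma A.1.** *Let $p,p'\in\operatorname{int}P$.*

*(a) $\|\theta\|_p^*\le U_p(\theta)\le4\|\theta\|$ for all $\theta$, and $U_{p'}\le(1+\|p-p'\|_p)\,U_p$.*

*(b) If $h:\mathbb R^d\to\mathbb R$ is convex and $\theta\in\mathcal E_p$, then $\pi_p\{h\ge h(\theta)\}\ge1/4$.*

*(c) Every $\theta\in\mathcal E_p$ satisfies $U_p(\theta)\le4d$ and $\|\theta\|\le4(d/\epsilon+\|\nabla\psi(p)\|)$.*

*Proof.* (a) The set $P$ contains the unit local ball about $p$ and lies in $2\mathbb B$. This gives the first claim. The second follows from $U_{p'}(\theta)=U_p(\theta)+\langle\theta,p-p'\rangle$.

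(b) Take $g\in\partial h(\theta)$. The claim is trivial if $g=0$. Otherwise $h\ge h(\theta)$ on the halfspace $\{\langle g,\cdot\rangle\ge\langle g,\theta\rangle\}$. Its threshold exceeds the mean of $\langle g,\cdot\rangle$ by at most one tenth of a standard deviation. By (F2), its probability is at least $1/e-1/10>1/4$.

(c) By (b), every nonnegative convex $h$ satisfies $h(\theta)\le4\,\mathbb E_{\pi_p}h$. Since $U_p$ is positively homogeneous, its law under $\pi_p$ is $\mathrm{Gamma}(d,1)$, with mean $d$. This proves the first bound.

For the second, choose $p''\in\sum_{i\in S}Z_i$ within $\epsilon$ of $p$. Since $p''+\epsilon\mathbb B\subseteq P$, we have $\epsilon\|\cdot\|\le U_p+\langle\cdot,p-p''\rangle$. Hence $\mathbb E_{\pi_p}\|\cdot\|\le d/\epsilon+\|\nabla\psi(p)\|$. ∎

**Lemma A.2.** *System (3) has a solution for every $t>0$. For $t<t'$,*

$$
\langle\theta_{t'}-\theta_t,p_{t'}-p_t\rangle\le(t'/t-1)\min\{d,\ \sqrt d\,\|p_{t'}-p_t\|_{p_t}\}. \tag{6}
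$$

*In a centered round, with $\Lambda=52d/\epsilon$,*

$$
\mathcal E_p\subseteq\Lambda\mathbb B,\qquad \|h\|_p\le10\Lambda\|h\|,\qquad \|\theta\|\le10\Lambda\,U_p(\theta)\quad\text{for all }h,\theta. \tag{7}
$$

*Proof.* The conjugate $\psi^*$ is finite everywhere because $P$ is bounded. So $(\partial\psi^*+\partial\sigma)^{-1}$ is maximal monotone, with domain in $Z+\epsilon\mathbb B$. Applying (F5) to $A^{-1}$ shows that $A$ has full domain. Hence $tA+(\partial\psi^*+\partial\sigma)^{-1}$ is surjective. Any zero $v_t$ of it gives a solution of (3), and $v_t\in\mathcal V$.

Let $\lambda=\theta_{t'}/t'-\theta_t/t$. Monotonicity of $A$ gives $\langle\lambda,v_{t'}-v_t\rangle\le0$. The map $\partial\sigma$ is invariant under positive scaling of its argument, so $\langle\lambda,q_{t'}-q_t\rangle\ge0$. Thus $\langle\lambda,p_{t'}-p_t\rangle\le0$. The left side of (6) is therefore at most $(t'/t-1)\langle\theta_t,p_{t'}-p_t\rangle$, and (F1) gives (6).

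In every round, $\|\theta_t\|\le t\le2d/\epsilon$. By Lemma A.1(c), $\mathcal E_{p_t}\subseteq(12d/\epsilon)\mathbb B$. In a centered round, (F1) gives $\nabla\psi(p)\in\mathcal E_{p_t}$. A second use of Lemma A.1(c) gives $\mathcal E_p\subseteq\Lambda\mathbb B$. Consequently $\nabla^2\psi(p)$ has eigenvalues at most $100\Lambda^2$. Together with Lemma A.1(a), this proves (7). ∎

### A.2 Proof of Proposition 1

The directions used by the algorithm depend on $S$. We therefore need a bound that holds uniformly over directions.

**Lemma A.3.** *Let $D=16d^2$. There is $\Gamma=O(\kappa d^3\ell)$ such that the following holds with probability at least $0.99$ over $S$. For the pair $(p,\mu)$ of any centered round and any $\theta$ with $U_p(\theta)\le D$,*

$$
\sum_{i=1}^N\min\{1,\ \sigma_i(\theta)-\langle\theta,s_i(\mu)\rangle\}\le\Gamma .
$$

*Proof.* Put $\alpha=1/(40D)$. For a convex function $h$, define the second difference

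$$
J[h](\mu,\theta)=h(\theta)-h(\mu)+\alpha^{-1}\big(h(\mu-\alpha(\theta-\mu))-h(\mu)\big).
$$

It is nonnegative and additive in $h$, and it vanishes on linear functions. Write $J_i=J[\sigma_i]$. The subgradient inequality at $\mu$ gives

$$
J_i(\mu,\theta)\ge\sigma_i(\theta)-\sigma_i(\mu)-\langle s_i(\mu),\theta-\mu\rangle=\sigma_i(\theta)-\langle\theta,s_i(\mu)\rangle. \tag{8}
$$

We first bound the pilot's contribution. By Lemma A.1,

$$
\|\theta-\mu\|_p^*\le U_p(\theta)+U_p(\mu)\le2D .
$$

Hence $\mu-\alpha(\theta-\mu)$ lies in $\mathcal E_p$, where $U_p\le4d$. Since $U_p=\sum_{i\in S}\sigma_i+\epsilon\|\cdot\|-\langle\cdot,p\rangle$ and $U_p\ge0$,

$$
\sum_{i\in S}J_i(\mu,\theta)\le J[U_p](\mu,\theta)\le D+4d/\alpha\le161dD. \tag{9}
$$

By (7), both $\mu$ and $\theta$ lie in $10\Lambda D\,\mathbb B$, a ball that does not depend on $S$. Fix an $(\alpha/12)$-net of this ball. It has $\exp(O(d\ell))$ pairs of points. Each $\sigma_i$ is $\rho_i$-Lipschitz. Moving $(\mu,\theta)$ to a nearest pair therefore changes $J_i$ by at most $\rho_i/2$, and these changes total at most one.

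Let $\Delta=C_0d^3\ell$ for a large absolute constant $C_0$. Consider a net pair with $\sum_i\min\{1,J_i\}\ge\kappa\Delta$. By the Chernoff bound,

$$
\Pr\Big[\sum_{i\in S}\min\{1,J_i\}\le\Delta/2\Big]\le e^{-\Delta/8}.
$$

With probability at least $0.99$, this happens for no such pair.

By (9), the net pair nearest to $(\mu,\theta)$ has pilot sum at most $161dD+1\le\Delta/2$. Its full truncated sum is thus below $\kappa\Delta$. Returning to $(\mu,\theta)$ and using (8) proves the lemma with $\Gamma=\kappa\Delta+1$. ∎

*Proof of Proposition 1.* Assume the event of Lemma A.3. Let $\theta\in E$ and $|h|_*\le1/25$, so that $\theta+h\in E'$. Since $s_i(\theta)-a_i\in\partial r_i(\theta)$ and $r_i\ge0$,

$$
\langle s_i(\theta)-a_i,h\rangle\le r_i(\theta+h). \tag{10}
$$

(i) By Lemma A.1(b), a sample has $r_i\ge\max_{E'}r_i$ with probability at least $1/4$. By Markov's inequality, it is discarded with probability at most $1/8$. Thus, except with probability $N(7/8)^K$, we have $\omega_i\ge\max_{E'}r_i$ for all $i\notin S$. Then (10) gives $|s_i(\theta)-a_i|\le25\omega_i$ on $E$.

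Applying Lemma A.3 to each retained sample gives $\sum_i\min\{1,\omega_i\}\le K\Gamma$. Hence $|I|\le K\Gamma$, and

$$
V\le625\Big(\sum_{i\text{ light}}\omega_i\Big)^2\le(25K\Gamma)^2 .
$$

(ii) The bound on $|I|$ follows from $\sum_i\rho_i=2$. Let $(t^\circ,p^\circ,\mu^\circ)$ belong to the last reset, so $t^\circ\le t\le2t^\circ$. By (6) and (F1), $\|p_t-p_{t^\circ}\|_{p_t}\le d+1$. Three uses of Lemma A.1(a) give

$$
U_{p^\circ}\le(1+\delta)\,U_{p_{t^\circ}}\le(1+\delta)(d+2)\,U_{p_t}\le(1+\delta)(d+2)(1+2\delta)\,U_p\le4d\,U_p .
$$

Thus $U_{p^\circ}\le D$ on the current $E'$. Lemma A.3, applied to $(p^\circ,\mu^\circ)$, gives $\sum_i\min\{1,r_i\}\le\Gamma$ there. For light $i$, (7) gives $r_i\le2\rho_i\Lambda=O(d)$ on $E'$. Hence $\sum_{i\text{ light}}r_i=O(d\Gamma)$ on $E'$.

Choose a basis $h_1,\dots,h_d$ that is orthogonal for $|\cdot|_*$, with $|h_j|_*=1/25$. For $\theta\in E$, (10) yields

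$$
\sum_{i\text{ light}}|s_i(\theta)-a_i|\le25\sum_{j=1}^d\sum_{i\text{ light}}\big(r_i(\theta+h_j)+r_i(\theta-h_j)\big)=O(d^2\Gamma).
$$

Finally, (7) gives $|s_i(\theta)-a_i|/w_i=O(\Lambda)$. Multiplying the last two bounds gives $V=O(d^3\Gamma/\epsilon)$. ∎

### A.3 Proof of Proposition 2

In this proof, the constants in $O(\cdot)$ do not depend on $\delta$. Put $\bar\theta=\sum_k\xi_k\theta^k$ and $b=p^++\bar s-\bar v$. Expanding (5) gives

$$
\mathcal C(v,\theta)=\sum_k\xi_k\Big[t\langle F(v^k),v^k-v\rangle+\langle\theta^k,\tilde p(\theta^k)+s(\theta^k)-v\rangle\Big]-\langle\theta,b\rangle. \tag{11}
$$

(i) Let $e=\tilde p(\theta_t)-p_t$. By (F1) and (4),

$$
|e|=|\theta_t-\mu-H(p_t-p)|_*=O(\delta^2),\qquad |\theta_t-\mu|_*=O(\delta)\le\tfrac1{50}.
$$

In particular, $(v_t,\theta_t)\in\mathcal V\times E$. Using $v_t=p_t+q_t$, we can write

$$
\begin{aligned}
\mathcal C(v_t,\theta_t)=\sum_k\xi_k\Big[&\langle tF(v^k)+\theta_t,v^k-v_t\rangle+\langle\theta^k-\theta_t,s(\theta^k)-q_t\rangle\\
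&+\langle\theta^k-\theta_t,\tilde p(\theta^k)-p_t\rangle\Big].
\end{aligned}
$$

The first two terms are nonnegative, by (3) and monotonicity. In the third, $\tilde p(\theta^k)-p_t=H^{-1}(\theta^k-\theta_t)+e$. With $\zeta=|\bar\theta-\theta_t|_*$, Jensen's inequality gives

$$
\delta^4\ge\mathcal C(v_t,\theta_t)\ge\zeta^2-|e|\zeta\ge-|e|^2/4. \tag{12}
$$

Hence $\zeta=O(\delta^2)$ and $|p^+-p_t|\le\zeta+|e|=O(\delta^2)$.

Let $\varrho=\|p_{t'}-p_t\|_{p_t}$. By (6) and (F1), $\varrho/(1+\varrho)\le\delta/4$, so $\varrho\le\delta/3$. Therefore

$$
\|p^+-p_{t'}\|_{p_{t'}}\le\frac{\delta/3+O(\delta^2)}{1-\delta/3}\le\delta .
$$

(ii) If $|h|_*\le1/50$, then $\theta_t+h\in E$. By (5) and (11), $\mathcal C(v_t,\theta_t)-\langle h,b\rangle\le\delta^4$. With (12), this gives $|b|=O(\delta^4)$. The point

$$
\bar v-q=p^+-b+(\bar s-q)
$$

is thus within $O(\delta)$ of $p$ in $\|\cdot\|_p$. It lies in $P$ by (F1).

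(iii) For $z\in Z$, we have $\langle\theta,z\rangle\le U_p(\theta)+\langle\theta,p+s(\theta)\rangle$. Evaluating (11) at $(z,\mu)$ gives

$$
t\sum_k\xi_k\langle F(v^k),v^k-z\rangle\le\delta^4+\langle\mu,b\rangle+\sum_k\xi_k\big[U_p(\theta^k)+\langle\theta^k,p-\tilde p(\theta^k)\rangle\big].
$$

On $E$ we have $\|\theta\|_p^*\le U_p(\theta)\le4d$ and $\|p-\tilde p(\theta)\|_p\le1/20$. The right side is therefore at most $4d+d/5+O(\delta^4d)\le5d$. ∎

### A.4 Proof of Theorem 1

We first assume that all estimates are accurate. We then choose the parameters and bound the failure probability.

**Centering.** The initial point satisfies $p+\epsilon\mathbb B\subseteq P$. Let $Q_p=\{U_p\le1\}$, so that $e^{\psi(p)}=d!\operatorname{vol}(Q_p)$. Initially $Q_p\subseteq\mathbb B/\epsilon$, and always $Q_p\supseteq\mathbb B/4$. So the initial value of $\psi$ exceeds its minimum by at most $d\ln(4/\epsilon)$.

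By (F1) and (4), each centering step decreases $\psi$ by at least $\delta^3/2-O(\delta^4)\ge\delta^3/4$. Hence there are $O(d\ell)$ steps. At termination, $\|\nabla\psi(p)\|_p^*\le0.6\delta$. For $t=\delta^2$, we also have $\|\theta_t\|_p^*\le4\|\theta_t\|\le4\delta^2$. By (F1), $\varrho=\|p-p_t\|_p$ satisfies $\varrho/(1+\varrho)\le0.7\delta$, so the first round is centered. By Proposition 2(i), all $T=O(\sqrt d\,\ell)$ rounds are centered.

**Newton steps.** Apply (F4) on $\mathcal V\times E$ with accuracy $\delta^4/2$, replacing $s$ and $F$ by estimates with

$$
|\hat s-s|\le\delta^4,\qquad t\|\hat F-F\|\le\delta^4/20. \tag{13}
$$

The Euclidean diameter of $\mathcal V$ is less than $5$, and the $|\cdot|_*$-diameter of $E$ is $2/25$. So (5) holds for the true field $\Phi$.

By Lemma A.1(a) and (7), the domain contains a ball of constant radius. Its outer radius and the norms of the estimated fields are $O(d/\epsilon)$. Each round therefore uses $O(d^2\ell)$ field evaluations.

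**Recovery.** The sum $q=\sum_{i\notin S}z_i$ from Step 3 has conditional mean $\bar s$. By independence,

$$
\mathbb E|q-\bar s|^2\le\sum_k\xi_k\sum_{i\text{ light}}\frac{|s_i(\theta^k)-a_i|^2}{Mw_i}\le\frac VM .
$$

Suppose $|q-\bar s|\le\delta$. Then $p'=\bar v-q$ lies in $P$ by Proposition 2(ii).

For Step 4, apply (F4) on $\mathbb B$, with accuracy $\epsilon$, to the field $g(\theta)=\sum_{i\in S}s_i(\theta)-p'$. Since $p'\in P$, we have $\langle g(\theta),\theta\rangle\ge-\epsilon$ on $\mathbb B$. The certificate therefore gives a convex combination of values of $g$ with norm at most $2\epsilon$. Using the same weights in each pilot block defines the points $z_i\in Z_i$, $i\in S$.

The output $(\hat x,\hat y)=\sum_iz_i$ is feasible and within $2\epsilon$ of $\bar v$. Let $z=(x,y)\in Z$. Lipschitz continuity, convexity-concavity and Proposition 2(iii) give

$$
f(\hat x,y)-f(x,\hat y)\le4\epsilon+\sum_k\xi_k\langle F(v^k),v^k-z\rangle\le9\epsilon .
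$$

**Pilot calls and the choice of $\kappa$.** Choose $K=O(\ell)$ with $TN(7/8)^K\le0.01$. By (F2) and Chebyshev's inequality, the empirical mean and covariance of $O(d^2/\eta)$ samples satisfy (4) with probability $1-\eta$. So $(d\ell)^{O(1)}$ samples suffice for the whole run, with all instances of (4) holding with probability at least $0.99$.

To sample from $\pi_p$, multiply a uniform point of $Q_p$ by an independent $\mathrm{Gamma}(d+1,1)$ variable. This is valid because $e^{-U_p(\theta)}=\int_{r\ge U_p(\theta)}e^{-r}dr$. In a centered round, $Q_p\subseteq10\Lambda\mathbb B$ by (7). A centering step has local length at most $1/2$, so it at most halves the distance to the boundary of $P$. After $j$ such steps, $Q_p\subseteq(2^j/\epsilon)\mathbb B$.

Thus (F3) applies with $\log(R/r)=O(d\ell)$. Using $(d\ell)^{O(1)}$ membership tests, we can couple all samples to exact ones except with probability $0.01$.

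The number of passes over the pilot, including Step 4, is therefore bounded by a quantity $(d\ell)^{O(1)}$ that does not depend on $\kappa$. Let $\kappa$ equal this bound. With probability at least $0.99$, $|S|\le100N/\kappa$. The pilot then costs $O(N)$ calls in total.

**Other calls and the choice of $M$.** With this $\kappa$, Proposition 1 bounds $|I|$ and $V$ by $(d\ell)^{O(1)}$ for screening, and by $(d\ell)^{O(1)}/\epsilon$ for the lazy plan. Let $M$ be the corresponding bound times a large constant multiple of $Td^2\ell$. Estimate $F$ by averaging $(d\ell)^{O(1)}\epsilon^{-2}$ replies, or use one reply if the oracle is deterministic. By Chebyshev's inequality, all instances of (13), and the bound $|q-\bar s|\le\delta$, hold with probability at least $0.99$.

The Newton steps and Step 3 cost $O(N+Td^2\ell(|I|+M))$ LMO calls. Forming the plans costs $O(TKN)=O(N\sqrt d\,\ell^2)$ calls for screening. It costs $O(N\ell)$ calls for the lazy plan, which has $O(\ell)$ resets.

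There are six sources of failure: Lemma A.3, the size of $S$, the coupling, the estimates (4), screening, and the estimates in the Newton steps and recovery. Each contributes at most $0.01$ to the probability of a first failure. We stop the algorithm if it exceeds its call budget. Rescaling $\epsilon$ by a constant completes the proof. ∎

### A.5 Proof of Corollary 1

After $N$ calls, we may assume $f_i(0)=0$. On the cone $\{(r,u):\|u\|\le r\}$, define $g_i(r,u)=rf_i(u/r)+2r$, with $g_i(0,0)=0$. This function is convex and positively homogeneous. Put $w=u/r$, or $w=0$ at the origin. Then $g_i$ has the subgradient

$$
\big(f_i(w)-\langle f_i'(w),w\rangle+2,\ \ f_i'(w)\big),
$$

whose first coordinate lies in $[0,2]$. In particular, $g_i$ is nondecreasing in $r$. It follows that

$$
\varphi_i(r,u)=g_i(\max\{r,\|u\|\},u)-2r
$$

is sublinear and $5$-Lipschitz on $\mathbb R^{d+1}$. So it is the support function of a compact convex set $\mathcal Y_i\subseteq5\mathbb B$.

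By the chain rule, one oracle call for $f_i$ gives a subgradient of $\varphi_i$ at any $\theta$. This is a valid reply to $\mathrm{LMO}_{\mathcal Y_i}(-\theta)$. Moreover, $\varphi_i(1,x)=f_i(x)$ on the unit ball.

Apply Theorem 1 with $\mathcal X$ the unit ball, $\mathcal Y=\frac1N\sum_i\mathcal Y_i$, and payoff $\langle(1,x),y\rangle$. The saddle gap bounds the suboptimality of $\hat x$ for $\frac1N\sum_if_i$. ∎

### A.6 Proof of Theorem 2

Put $L=100k$, $\tau=L^{-3/2}$ and

$$
N'=\min\big\{N_{\rm x},\ \lfloor1/(140\,\epsilon\sqrt k)\rfloor\big\}.
$$

For small $c$, the hypotheses give $N'\ge2L$. We first show that, with $N'$ primal blocks, absolute accuracy $1/(N'\sqrt L)$ requires more than $N'k/400$ calls.

**Construction.** Write $x=(x_0,x')\in\mathbb R\times\mathbb R^{n-1}$. Draw $u_0,\dots,u_L$ independently and uniformly from $\{\pm(n-1)^{-1/2}\}^{n-1}$. Independently, draw a uniformly random sequence of distinct indices $i_0,\dots,i_{L-1}\in\{1,\dots,N'\}$. Define

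$$
\mathcal K=\operatorname{conv}\big(\{0\}\cup\{(-1,w):\|w\|\le1\}\big),\qquad b_j=(-\tau,\ u_j-u_{j+1}),
$$

$$
f(x,y)=-x_0+\|x'-u_0/N'\| .
$$

In instance $\mathcal I_h$, block $i_j$ equals $\operatorname{conv}(\mathcal K\cup\{b_j\})$ for each $j<h$. All other blocks equal $\mathcal K$. The LMO of an enlarged block returns $b_j$ only if $b_j$ is strictly better than every point of $\mathcal K$. Otherwise, all blocks use one fixed LMO for $\mathcal K$. The algorithm is given $f$.

**The optimal values are separated.** Suppose $|\langle u_i,u_j\rangle|\le\tau/2$ for all $i\ne j$. Then the Gram matrix of the $u_j$ has eigenvalues in $[1/2,3/2]$.

In $\mathcal I_L$, choose $(1-j/L)b_j$ from block $i_j$, and zero from every other block. The resulting point has $N'x'-u_0=-\frac1L\sum_{j=1}^Lu_j$. Hence

$$
N'\min f\le\tau L+\sqrt{3/(2L)}\le2.3/\sqrt L .
$$

In $\mathcal I_k$, every feasible point has the form $N'x=(-r,w)+\sum_{j<k}\beta_jb_j$, with $\|w\|\le r$ and $\beta_j\ge0$. Therefore

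$$
N'f\ge\Big\|u_0-\sum_{j<k}\beta_j(u_j-u_{j+1})\Big\|\ge\frac1{\sqrt{2(k+1)}}\ge\frac5{\sqrt L}.
$$

The middle inequality holds because the coefficients of $u_0,\dots,u_k$ sum to one. So no output is feasible and accurate to $1/(N'\sqrt L)$ for both instances.

**The instances are hard to distinguish.** Consider an algorithm making at most $N'k/400$ calls. Run it against an auxiliary oracle with a counter $h$, initially zero. When block $i_h$ is called, this oracle first increments $h$. It then answers every call as in $\mathcal I_h$. Stop the run if $h$ reaches $k$.

When the counter first takes the value $h$, the index $i_h$ is conditionally uniform among at least $N'/2$ candidates. So this stage lasts at most $N'/200$ calls with probability at most $1/100$. Reaching $k$ within the budget requires at least $k/2$ such short stages. By Markov's inequality, this has probability at most $1/50$.

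A direction $\theta=(\theta_0,\theta')$ issued while the counter equals $h$ does not depend on $u_j$ for any $j>h$. For each such $j$, Hoeffding's inequality shows that

$$
|\langle u_j,\theta'\rangle|\le\tau\|\theta'\|/2 \tag{14}
$$

fails with probability at most $2\exp(-(n-1)/(8L^3))$. The same bound applies to each pairwise condition on the $u_j$. Since $L^3\le10^6c^3n/\ln(nN_{\rm x})$, all these conditions hold together with probability at least $0.99$ when $c$ is small.

Assume they hold and the counter stays below $k$. An auxiliary reply can differ from the reply in $\mathcal I_k$ or $\mathcal I_L$ only when block $i_j$ is called while the counter is below $j$. For such a call, which maximizes $\langle\theta,\cdot\rangle$, (14) gives

$$
\langle\theta,b_j\rangle\le\tau(\|\theta'\|-\theta_0)\le\max\{0,\|\theta'\|-\theta_0\}=\max_{z\in\mathcal K}\langle\theta,z\rangle .
$$

So the replies agree in this case too.

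Thus, with probability at least $0.97$, the optimal values are separated and the algorithm, run with the same random seed, gives the same output on both instances. But it succeeds on both with probability at least $1/3$. This is a contradiction.

**From $N'$ to $N_{\rm x}$ blocks.** Repeat each block $\lfloor N_{\rm x}/N'\rfloor$ times, and fill the remaining positions with $\{0\}$. This scales the feasible set by some $\gamma\in[1/2,1]$. Use the payoff $\gamma f(\cdot/\gamma)$, and take $R_{\mathcal X}=3$, $G_{\rm x}=2$ and $R_{\mathcal Y}=G_{\rm y}=1$.

A point satisfying (2) then yields absolute accuracy $14\epsilon\le1/(N'\sqrt L)$ for the original instance. Each LMO call is simulated by at most one original call. So more than $N'k/400$ calls are needed, and $N'k/400\ge c\min\{N_{\rm x}k,\sqrt k/\epsilon\}$ for small $c$. ∎
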